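# Optimal Rates for Private Federated Learning: A Short Proof for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowy and Razaviyayn determined, up to logarithms, the minimax excess risk of convex and strongly convex federated learning (FL) when every client must keep its own messages differentially private. We give a short proof of both halves of their theorem. Our lower bound tracks one quantity, the posterior mean of the data given the transcript. It uses *no shuffling, no fingerprinting codes, no van Trees inequality, and no earlier lower bound*, and one calculation yields the private and non-private terms for both function classes. It holds for every fully interactive algorithm with a private transcript and for every $\epsilon>0$, and it closes a gap of $\mu D/L$ in the strongly convex rate. For the upper bound, we choose the smoothing parameter so that their algorithm averages proximal points. One recursion then gives both rates, with the original noise level, batch sizes and number of rounds.

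## 1 Introduction

In FL without a trusted server, clients train a shared model by exchanging messages that anyone may read. Each client therefore has to add its own noise. The main theorem of Lowy and Razaviyayn [15, Theorems 2.1 and 3.1] says how much accuracy this costs for convex losses. This paper gives a simpler proof of that theorem.

There are $N$ clients. Client $i$ holds $X_i=(x_{i,1},\dots,x_{i,n_i})$, where $x_{i,j}\sim\mathcal D_i$ and all records are independent. Write $\mathbf X=(X_1,\dots,X_N)$. For a loss $f:\mathcal W\times\mathcal X\to\mathbb R$, the clients want to solve

$$\min_{w\in\mathcal W}\Big\{F(w):=\frac1N\sum_{i=1}^N F_i(w)\Big\},\qquad F_i(w):=\mathbb E_{x\sim\mathcal D_i}f(w,x).\tag{1}$$

Let $w^*$ be a minimizer. Outside Appendix C we take $n_i=n$ and $\mathcal D_i=\mathcal D$.

An algorithm runs for $R$ rounds. In each round, every client sends a possibly empty message, computed from its own data, the public history and fresh private coins. The server's coins and the sets of available clients are independent of the data, and we count them as part of the history. The final history is the *transcript* $T$, and the output $\widehat w\in\mathcal W$ is a function of $T$.

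**Notions of Privacy for FL:** Privacy is always with respect to a single record.

**Definition 1.** *(Differential Privacy) A randomized function $\mathcal M$ of a data set is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(X)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in A)+\delta$ for every event $A$ and all $X,X'$ that differ in one record.*

**Definition 2.** *(Local Differential Privacy [15]) An algorithm is $(\epsilon_0,\delta_0)$-LDP if each client's messages are jointly $(\epsilon_0,\delta_0)$-DP in its data, for any given messages of the other clients. It is sequentially interactive if no client is queried twice. It is $C$-compositional if every message of round $r$ is $(\epsilon_0^r,\delta_0^r)$-DP for every history, where $\sum_r(\epsilon_0^r)^2\le C^2\epsilon_0^2$.*

The only result on privacy that we import is the standard composition theorem.

**Fact 1.** *(Composition [14, Theorem 3.5]) Suppose that step $r$ of an adaptive procedure is $(\epsilon^r,\delta^r)$-DP for every value of the earlier outputs. Let $q\ge\sum_r(\epsilon^r)^2$ and $\delta'\in(0,1)$. Then the outputs are jointly $\big(q/2+\sqrt{2q\ln(1/\delta')},\ \delta'+\sum_r\delta^r\big)$-DP.*

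**Notation and Assumptions:** The norm $\|\cdot\|$ is Euclidean, $B(0,D)$ is the closed ball of radius $D$, and $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. For a random vector, $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $1/0:=\infty$. We keep the assumptions of [15].

**Assumption 1.** *The set $\mathcal W\subseteq B(0,D)\subset\mathbb R^d$ is closed and convex. Each $f(\cdot,x)$ is $L$-Lipschitz and $\mu$-strongly convex on $\mathcal W$, where $\mu\ge0$.*

**Assumption 2.** *The clients available in round $r$ form a uniformly random set $S_r$ of random size $M_r\ge1$. These sets are i.i.d. across rounds, and $1/M:=\mathbb E(1/M_r)$.*

**Related Work and Our Contributions:** We describe the closest work here and give the sources of individual ideas in Appendix A.

**1. A direct proof of the lower bound (Theorem 3.1 and Corollary 3.2):** The proof in [15] uses seven lemmas to extend privacy amplification by shuffling [11] to interactive algorithms. It then invokes the central DP lower bounds of [5, 6], which rest on fingerprinting codes, and the classical non-private lower bounds.

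A more direct route goes through Fisher information. It was developed by Cai, Chakraborty and Vuursteen [8] and extended to fully interactive algorithms by Cai and Li [9], whose argument is the closest to ours. Their theorem does not give that of [15]. It concerns squared estimation error, it assumes $\rho$-zero-concentrated DP, which $(\epsilon,\delta)$-DP does not imply, and its factor $e^{2\rho}-1$ is too large when $\epsilon_0\gg1$.

We keep their way of adding information over clients and replace the rest. One integral handles $(\epsilon,\delta)$-DP for all $\epsilon$. The formula for a Beta posterior mean replaces the van Trees inequality and its regularity conditions. One comparison then gives the excess risk for every $\mu\ge0$, with no reduction from estimation.

**2. One recursion for the upper bounds (Theorem 2.1):** Following [5], the proof in [15] bounds stability and empirical risk for smooth losses, separately for the two function classes, and then passes to a Moreau envelope. This takes nine lemmas. We also use stability, but we work with the original loss and need only the defining inequality of a proximal point.

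We do not revisit the other results of [15], on empirical risk, acceleration and the shuffle model.

## 2 Upper Bounds for LDP FL

**Noisy Minibatch SGD as an Average of Proximal Points:** Algorithm 1 of [15] is run on the Moreau envelope $f_\beta(w,x):=\min_{v\in\mathcal W}\{f(v,x)+\frac\beta2\|v-w\|^2\}$. Let $p_x(w)$ be the minimizing $v$, so that $\nabla f_\beta(w,x)=\beta(w-p_x(w))$.

Start from any $w_0\in\mathcal W$. In round $r=0,\dots,R-1$, each client $i\in S_r$ draws $K$ of its records $x^r_{i,1},\dots,x^r_{i,K}$ uniformly with replacement, together with noise $u_i\sim N(0,\sigma^2\mathbf I_d)$. Its message and the server's update are

$$\widetilde g_r^{\,i}:=\frac1K\sum_{k=1}^K\nabla f_\beta(w_r,x^r_{i,k})+u_i,\qquad w_{r+1}:=\Pi_{\mathcal W}\Big[w_r-\frac{\eta}{M_r}\sum_{i\in S_r}\widetilde g_r^{\,i}\Big].\tag{2}$$

The output $\widehat w_R$ is the average of $w_0,\dots,w_{R-1}$ with weights proportional to $\gamma_0,\dots,\gamma_{R-1}$. We always take $\beta=1/\eta$. Then $w-\eta\nabla f_\beta(w,x)=p_x(w)$, so *each update is a noisy average of proximal points of the original loss*.

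**Theorem 2.1. [Balanced Version]** *Let $\delta_0\in(0,1)$, $0<\epsilon_0\le\ln(2/\delta_0)$, and*

$$K\ge\frac{\epsilon_0n}{4\sqrt{2R\ln(2/\delta_0)}},\qquad \sigma^2=\frac{256L^2R\ln(2.5R/\delta_0)\ln(2/\delta_0)}{n^2\epsilon_0^2}.\tag{3}$$

*Then algorithm (2) is $(\epsilon_0,\delta_0)$-LDP and its transcript is $(\epsilon_0,\delta_0)$-DP. For every $R\ge M\min\{n,\epsilon_0^2n^2/d\}$, suitable $\eta$ and $\gamma_r$ give the following bounds.*

*1. (Convex)*

$$\mathbb EF(\widehat w_R)-F(w^*)\lesssim\frac{LD}{\sqrt M}\Big(\frac1{\sqrt n}+\frac{\sqrt{d\ln(2.5R/\delta_0)\ln(2/\delta_0)}}{\epsilon_0n}\Big).\tag{4}$$

*2. (Strongly convex)*

$$\mathbb EF(\widehat w_R)-F(w^*)\lesssim\frac{L^2\ln(R+1)}{\mu M}\Big(\frac1n+\frac{d\ln(2.5R/\delta_0)\ln(2/\delta_0)}{\epsilon_0^2n^2}\Big).\tag{5}$$

This gives [15, Theorem 2.1]. Appendix C proves a complete version with explicit constants, in which sample sizes, privacy parameters and distributions may differ between clients.

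## 3 Lower Bounds for LDP FL

One loss serves for both function classes. Given $L,D>0$ and $\mu\ge0$, let

$$\mathcal X=\{\pm1\}^d,\qquad\mathcal W=B\Big(0,\min\Big\{D,\frac L{2\mu}\Big\}\Big),\qquad f(w,x)=\frac\mu2\|w\|^2-\frac{L}{2\sqrt d}\langle w,x\rangle.\tag{6}$$

This loss satisfies Assumption 1 and is $\mu$-smooth. It is linear when $\mu=0$.

**Theorem 3.1.** *Let $n,N,d\ge1$, $\epsilon>0$ and $0\le\delta\le1/(n^2N)$. For every algorithm for the loss (6) whose transcript is $(\epsilon,\delta)$-DP, there is a distribution $\mathcal D$ such that*

$$\mathbb EF(\widehat w)-F(w^*)\gtrsim\min\Big\{LD\alpha,\ \frac{L^2\alpha^2}{\mu}\Big\},\qquad\alpha:=\frac1{\sqrt{nN}}+\min\Big\{1,\frac{\sqrt d}{n\sqrt{N\min\{\epsilon,\epsilon^2\}}}\Big\}.\tag{7}$$

The proof, in Appendix D, has three steps. First, privacy limits how far the transcript moves the posterior mean of one record. Second, these shifts add at most linearly within a client and are orthogonal across clients, which produces the factor $n\sqrt N$. Third, under a Beta prior their sum controls how much the transcript reveals about the population mean.

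Both algorithm classes of [15] have private transcripts (Appendix B), so we obtain their lower bound.

**Corollary 3.2.** *Consider an $(\epsilon_0,\delta_0)$-LDP algorithm for the loss (6), with $\epsilon_0>0$, that is either*

- *sequentially interactive with $\delta_0\le1/(n^2N)$, in which case set $\Lambda:=1$; or*
- *$C$-compositional with $\sum_r\delta_0^r\le1/(2n^2N)$, in which case set $\Lambda:=C\sqrt{\ln(2n^2N)}$.*

*Then (7) holds for some $\mathcal D$ with $\Lambda^2\epsilon_0^2$ in place of $\min\{\epsilon,\epsilon^2\}$. In particular:*

*1. (Convex) For $\mu=0$,*

$$\mathbb EF(\widehat w)-F(w^*)\gtrsim LD\Big(\frac1{\sqrt{nN}}+\min\Big\{1,\frac{\sqrt d}{\Lambda\epsilon_0n\sqrt N}\Big\}\Big).\tag{8}$$

*2. (Strongly convex) For $\mu D\le L\le\mu D\sqrt{nN}$,*

$$\mathbb EF(\widehat w)-F(w^*)\gtrsim\frac{L^2}{\mu nN}+LD\min\Big\{1,\frac d{\Lambda^2\epsilon_0^2n^2N}\Big\}.\tag{9}$$

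*The second term of (9) is a lower bound for every $L\ge\mu D$.*

These are the conclusions of [15, Theorem 3.1]. That theorem requires $o(1/(n^2N^2))$ in the conditions on $\delta_0$ and $\sum_r\delta_0^r$. It also assumes $\epsilon_0\le\sqrt N$, $\epsilon_0^r\le1/n$ and a lower bound on $N$, none of which we need.

The statement in [15] gives (9) with no relation among $\mu$, $L$ and $D$, but its proof assumes $L\ge\mu D$ and uses an instance with $L=\mu D$ [15, Theorem E.3 and footnote 13]. Some relation is necessary, since the first term of (9) diverges as $\mu\to0$ while no excess risk exceeds $2LD$.

The form (7) holds for all $\mu$, $L$ and $D$. When $M=N$ and $\epsilon\le\ln(2/\delta)$, it is matched up to logarithms by the best of (4), (5) and the trivial bound $\min\{2LD,2L^2/\mu\}$. This removes the factor $\mu D/L$ left open in [15, footnote 6].

# Appendix

## A Further Discussion of Related Work

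Before [15], the rates were known for $N=1$ [5, 6] and, for sequentially interactive algorithms and convex losses, for $n=1$ [10]. A later version of the paper [16] defines privacy through the whole transcript, as Theorem 3.1 does. It states the lower bound informally with $\delta_0=o(1/(nN))$ and a gradient variance parameter. We prove the theorem as stated in [15] and do not claim that variant. Other recent lower bounds include a van Trees bound for federated estimation under Gaussian DP [2], and bounds for central DP mean estimation from data processing inequalities [23].

Each step of our proof adapts a known idea.

**Lower bound.** Lemma D.1 combines the principle that information controls a sub-Gaussian score [4] with the integral representation of relative entropy by hockey-stick divergences [20]. That representation was split at $e^\epsilon$ for $(\epsilon,\delta)$-DP mechanisms in [18]. We apply it to one bounded test function, so the relative entropy need not be finite.

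Lemma D.2 is the counterpart, for posterior means, of the trace contraction inequality of Cai and Li [9]. Its independence claim is the rectangle property from communication complexity.

Identity (14) is the Beta fingerprinting lemma of Steinke and Ullman [22, Lemma 10], which they prove by integration by parts. The use of conjugate priors to simplify such lemmas is due to Narayanan [17]; see also [21].

**Upper bound.** The stability argument is that of [13], which [5] combined with Moreau smoothing for private optimization. Lemma C.1 is classical (see [7]), and averages of proximal points are studied in [1]. Our analysis allows different client distributions. The optimal convex rate in that setting was first obtained, with another algorithm, in [12], whose authors observed that stability does not require identical distributions. Our privacy calculation combines a Gaussian derivative bound of the kind used in randomized smoothing [19] with the usual mixture argument for subsampling [3].

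## B Relationships Between Notions of DP

**Lemma B.1.** *In both cases of Corollary 3.2, the transcript is $(\epsilon,\delta)$-DP for some $\delta\le1/(n^2N)$ and some $\epsilon$ with $\min\{\epsilon,\epsilon^2\}\le4\Lambda^2\epsilon_0^2$.*

*Proof.* Suppose the algorithm is sequentially interactive, and change one record of client $i$. The history before $i$ is queried does not depend on $X_i$. Given that history, the one message of $i$ is $(\epsilon_0,\delta_0)$-DP, and the rest of the transcript is computed without $X_i$. Hence $T$ is $(\epsilon_0,\delta_0)$-DP.

Suppose the algorithm is $C$-compositional. Given the history, one record affects only one message of round $r$, so that round is $(\epsilon_0^r,\delta_0^r)$-DP. Put $q=C^2\epsilon_0^2$ and $\ell=\ln(2n^2N)>1/2$. Fact 1 with $\delta'=1/(2n^2N)$ gives $\delta\le1/(n^2N)$ and $\epsilon=q/2+\sqrt{2q\ell}$. If $q\ge\ell$, then $\epsilon\le2q\le4q\ell$. Otherwise $\epsilon\le2\sqrt{q\ell}$, so $\epsilon^2\le4q\ell$. $\square$

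## C Complete Version and Proof of the Upper Bounds for LDP FL

**Theorem 2.1. [Complete Version]** *Let client $i$ have $n_i$ records from $\mathcal D_i$ and parameters $\delta_i\in(0,1)$ and $0<\epsilon_i\le\ln(2/\delta_i)$. Let it use $K_i$ and $\sigma_i$ satisfying (3) for these parameters. Then its messages, and also the whole transcript, are $(\epsilon_i,\delta_i)$-DP in $X_i$. Define*

$$n_{\min}:=\min_in_i,\qquad\bar\sigma^2:=\frac1N\sum_i\sigma_i^2,\qquad\lambda^2:=\frac1R+\frac1{Nn_{\min}}+\frac{d\bar\sigma^2}{MRL^2}.$$

*1. (Convex) With $\eta=D/(LR\lambda)$ and $\gamma_r=1$, the excess risk is at most $4LD\lambda$.*

*2. (Strongly convex) With $\eta$ defined by $(1+\eta\mu)^R=R+1$ and $\gamma_r=(1+\eta\mu)^r$, the excess risk is at most $(2+4\ln(R+1))L^2\lambda^2/\mu$.*

The balanced version follows because $M\le N$ and its condition on $R$ gives $\frac1R\le\frac1{Mn}+\frac d{M\epsilon_0^2n^2}$. For unbalanced clients, the noise enters only through the average $\bar\sigma^2$, which is at most each of the noise parameters used in [15, Appendix D].

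We need one lemma.

**Lemma C.1.** *For $x\in\mathcal X$ and $w,w',z\in\mathcal W$:*

*(a) $\|p_x(w)-w\|\le\eta L$;*

*(b) $\|p_x(w)-p_x(w')\|\le\|w-w'\|$;*

*(c) $(1+\eta\mu)\|p_x(w)-z\|^2\le\|w-z\|^2-2\eta\big(f(w,x)-f(z,x)\big)+\eta^2L^2$.*

*Proof.* Drop $x$ from the notation, and write $p=p(w)$ and $p'=p(w')$. The point $p$ minimizes the $2(1+\eta\mu)$-strongly convex function $2\eta f(\cdot)+\|\cdot-w\|^2$ on $\mathcal W$, so

$$2\eta f(p)+\|p-w\|^2+(1+\eta\mu)\|p-z\|^2\le2\eta f(z)+\|w-z\|^2.\tag{10}$$

Taking $z=w$ gives $\|p-w\|^2\le\eta L\|p-w\|$, which is (a). Adding (10) for $(w,z)=(w,p')$ and for $(w',p)$ gives $\|p-p'\|^2\le\langle p-p',w-w'\rangle$, which implies (b). For (c), add to (10) the inequality

$$2\eta\big(f(w)-f(p)\big)-\|p-w\|^2\le2\eta L\|p-w\|-\|p-w\|^2\le\eta^2L^2.\qquad\square$$

*Proof of Theorem 2.1.* **Privacy:** Fix a client and drop its index. Put

$$\ell=\ln(2/\delta),\qquad c=\sqrt{2\ln(2.5R/\delta)},\qquad\tilde\epsilon=\frac{\epsilon}{\sqrt{8R\ell}},\qquad m=\frac{n\tilde\epsilon}{2K}.$$

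Then (3) says that $m\le1$ and $\sigma=4Lc/(n\tilde\epsilon)$. Also $c>1$, and $\epsilon\le\ell\le c^2/2$ gives $\tilde\epsilon\le c/4$.

Fix a history and an event $A$. Let $h(y)=\mathbb P(y+u\in A)$ for $u\sim N(0,\sigma^2\mathbf I_d)$, and put $t=4c/3$ and $\zeta=e^{-t^2/2}$. For a unit vector $v$ and the standard normal variable $Z=\langle u,v\rangle/\sigma$,

$$\sigma\,\partial_vh(y)=\mathbb E\big[Z\,\mathbb 1\{y+u\in A\}\big]\le t\,h(y)+\mathbb E(Z-t)_+\le t\,(h(y)+\zeta).$$

So $\ln(h+\zeta)$ is $(t/\sigma)$-Lipschitz. Let $H$ be the value of $h+\zeta$ at the noiseless minibatch gradient. By Lemma C.1(a), changing one of the $K$ draws moves that gradient by at most $2L/K$. It therefore multiplies $H$ by at most $e^{4m/3}\le1+3m$.

Let $X$ be obtained from $X'$ by replacing the record $x'$ with $x$. Switch the source of the $K$ draws from $X'$ to $X$, one draw at a time. With the other draws fixed, view $H$ as a function of the switched draw, and let $H_{\min}$ be its minimum over $X'$. Then $H(x)-H(x')\le3mH_{\min}$, so each switch multiplies $\mathbb EH$ by at most $1+3m/n$. After $K$ switches, the message $\widetilde g$ satisfies

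$$\mathbb P_X(\widetilde g\in A)+\zeta\le e^{3\tilde\epsilon/2}\big(\mathbb P_{X'}(\widetilde g\in A)+\zeta\big).$$

Since $e^{3\tilde\epsilon/2}\zeta\le e^{3c/8-8c^2/9}\le e^{-c^2/2}\le\delta/(2R)$, each round is $(3\tilde\epsilon/2,\delta/(2R))$-DP for every history. Apply Fact 1 with $q=9\epsilon^2/(32\ell)$ and $\delta'=\delta/2$. The resulting parameters are at most $9\epsilon/64+3\epsilon/4\le\epsilon$ and $\delta$. This holds whether the other clients' messages are fixed or generated by the algorithm.

**Excess loss:** In the convex case set $\mu=0$. In both cases $\gamma_r=(1+\eta\mu)^r$, and $\eta\mu\le1$ because $R+1\le2^R$. Update (2) reads

$$w_{r+1}=\Pi_{\mathcal W}\Big[\sum_{i,j}\pi^r_{i,j}\,p_{x_{i,j}}(w_r)-\eta\bar u_r\Big].\tag{11}$$

Here $\pi^r_{i,j}$ is the number of times record $(i,j)$ is drawn in round $r$, divided by $M_rK_i$, and $\bar u_r$ is the average noise. The pair $(\pi^r,\bar u_r)$ is independent of the data and of earlier rounds. The weights sum to one, and $\mathbb E[\bar u_r\mid\pi^r]=0$. Since $\mathbb P(i\in S_r\mid M_r)=M_r/N$,

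$$\mathbb E\pi^r_{i,j}=\frac1{Nn_i},\qquad\mathbb E\|\bar u_r\|^2=\frac{d\bar\sigma^2}M.$$

Let $w'_r$ be the iterates obtained with the same coins after replacing $x_{i,j}$ by an independent copy. By (11) and Lemma C.1(a) and (b),

$$\|w_{r+1}-w'_{r+1}\|\le\|w_r-w'_r\|+2\eta L\pi^r_{i,j}.$$

Hence $\mathbb E\|w_r-w'_r\|\le2\eta LR/(Nn_{\min})$. The iterate $w'_r$ has the law of $w_r$ and is independent of $x_{i,j}$, so

$$\mathbb Ef(w_r,x_{i,j})\ge\mathbb EF_i(w_r)-\frac{2\eta L^2R}{Nn_{\min}}.\tag{12}$$

Let $\Delta_r=\mathbb E\|w_r-w^*\|^2$. By (11) and convexity of the squared norm,

$$\Delta_{r+1}\le\sum_{i,j}\frac{\mathbb E\|p_{x_{i,j}}(w_r)-w^*\|^2}{Nn_i}+\frac{\eta^2d\bar\sigma^2}M.$$

Multiply by $1+\eta\mu\le2$, and apply Lemma C.1(c) with $z=w^*$ and then (12):

$$(1+\eta\mu)\Delta_{r+1}\le\Delta_r-2\eta\big(\mathbb EF(w_r)-F(w^*)\big)+\eta^2\Big(L^2+\frac{4L^2R}{Nn_{\min}}+\frac{2d\bar\sigma^2}M\Big).$$

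The last term is at most $4\eta^2RL^2\lambda^2$. Multiply by $\gamma_r$ and sum over $r<R$. The distances telescope, so with $\Gamma=\sum_{r<R}\gamma_r$, convexity of $F$ gives

$$\mathbb EF(\widehat w_R)-F(w^*)\le\frac{\Delta_0}{2\eta\Gamma}+2\eta RL^2\lambda^2.$$

For part 1, use $\Delta_0\le4D^2$ and $\Gamma=R$.

For part 2, the inequalities $\frac\mu2\Delta_0\le F(w_0)-F(w^*)\le L\sqrt{\Delta_0}$ give $\Delta_0\le4L^2/\mu^2$. Moreover $\eta\Gamma=R/\mu$, $1/R\le\lambda^2$, and $\eta\mu R\le2R\ln(1+\eta\mu)=2\ln(R+1)$. Substituting these proves the claim. $\square$

## D Proofs of the Lower Bounds for LDP FL

### D.1 Proof of Theorem 3.1

For $\theta\in[-1,1]^d$, let $\mathcal D_\theta$ be the distribution on $\{\pm1\}^d$ with independent coordinates and mean $\theta$. Write $\mathbb E_\theta$ for expectation when all records are drawn from $\mathcal D_\theta$, and set

$$\kappa:=4\min\{\epsilon,\epsilon^2\}+6d\delta.$$

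**Step 1: One record.**

**Lemma D.1.** *For every $\theta$ and every record $x=x_{i,j}$, we have $\mathbb E_\theta\big\|\mathbb E_\theta[x-\theta\mid T]\big\|^2\le\kappa$.*

*Proof.* Let $T'$ be the transcript obtained when $x$ is replaced by an independent copy. Let $P$ and $Q$ be the laws of $(x,T)$ and $(x,T')$. Conditioning on all the records and applying DP gives $P(A)\le e^\epsilon Q(A)+\delta$ for every event $A$. This also implies $P(A)-Q(A)\le1-e^{-\epsilon}+\delta$. Thus, for all $t\ge0$,

$$P(A)-e^tQ(A)\le\delta+(1-e^{-\epsilon})\,\mathbb 1\{t<\epsilon\},\tag{13}$$

and the same holds with $P$ and $Q$ exchanged.

Let $v(z)=\mathbb E_\theta[x-\theta\mid T=z]$ and $V=\mathbb E_\theta\|v(T)\|^2$. Consider the bounded function

$$G(x,z)=\langle v(z),x-\theta\rangle-\tfrac12\|v(z)\|^2\le\tfrac12\|x-\theta\|^2\le2d.$$

Conditioning on $T$ shows that $\mathbb E_PG=V/2$. Hoeffding's lemma says that $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for a centered variable $\xi$ in an interval of length 2. Under $Q$, the coordinates of $x$ are independent of each other and of the transcript, so $\mathbb E_Qe^G\le1$. Writing expectations as integrals of tail probabilities, we get

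$$\begin{aligned}\frac V2&\le\mathbb E_PG-\mathbb E_Q\big(e^G-1\big)\\&=\int_0^{2d}\big[P(G>t)-e^tQ(G>t)\big]\,dt+\int_0^\infty e^{-t}\big[Q(G<-t)-e^tP(G<-t)\big]\,dt\\&\le(2d+1)\delta+2\epsilon(1-e^{-\epsilon}),\end{aligned}$$

where the last line applies (13) to both brackets. Since $1-e^{-\epsilon}\le\min\{1,\epsilon\}$, this gives $V\le\kappa$. $\square$

**Step 2: All records.** Let $Y_i=\sum_j(x_{i,j}-\theta)$ and $Y=\sum_iY_i$.

**Lemma D.2.** *For every $\theta$, we have $\mathbb E_\theta\big\|\mathbb E_\theta[Y\mid T]\big\|^2\le\min\{nNd,\ n^2N\kappa\}$.*

*Proof.* The first bound follows from Jensen's inequality and $\mathbb E_\theta\|Y\|^2\le nNd$.

For the second, note that $X_1,\dots,X_N$ are independent given $T$. Indeed, they are independent at the start, and public coins do not change their law. By Bayes' rule, a message from client $i$ multiplies their conditional law by a function of $X_i$ alone, so it remains a product law. Hence the vectors $v_i=\mathbb E_\theta[Y_i\mid T]$ are orthogonal: for $i\ne k$,

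$$\mathbb E_\theta\langle v_i,v_k\rangle=\mathbb E_\theta\,\mathbb E_\theta\big[\langle Y_i,Y_k\rangle\mid T\big]=\mathbb E_\theta\langle Y_i,Y_k\rangle=0.$$

Lemma D.1 and the triangle inequality give $\|v_i\|_{L^2}\le n\sqrt\kappa$. Summing the squares over $i$ finishes the proof. $\square$

**Step 3: From posterior means to excess risk.** Define

$$a:=\max\Big\{\frac1{\sqrt{nN}},\ \min\Big\{1,\sqrt{\frac d{n^2N\kappa}}\Big\}\Big\}\le1.$$

The bound in Lemma D.2 is at most $d/a^2$. Since $\delta\le1/(n^2N)$, we have $n^2N\kappa/d\le10\max\{1,\,n^2N\min\{\epsilon,\epsilon^2\}/d\}$. Therefore $\alpha\le(1+\sqrt{10})a\le5a$.

Let $b=16/a^2$. Draw the coordinates of $\theta$ independently, with $(1+\theta_k)/2\sim\mathrm{Beta}(b/2,b/2)$. From now on, expectations include this draw. The standard formulas for the Beta posterior mean and moments are

$$\mathbb E[\theta\mid\mathbf X]=\frac{\sum_{i,j}x_{i,j}}{nN+b},\qquad\mathbb E\theta_k^2=\frac1{b+1},\qquad\mathbb E\theta_k^4=\frac3{(b+1)(b+3)}.$$

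The first formula says that $\mathbb E[Y-b\theta\mid\mathbf X]=0$. Since $T$ is independent of $\theta$ given $\mathbf X$, it follows that

$$b\,\mathbb E[\theta\mid T]=\mathbb E[Y\mid T].\tag{14}$$

By Jensen's inequality and Lemma D.2, the posterior mean is short:

$$\big\|\mathbb E[\theta\mid T]\big\|_{L^2}\le\frac1b\big\|\mathbb E[Y\mid T,\theta]\big\|_{L^2}\le\frac{\sqrt d}{ab}=\frac{a\sqrt d}{16}.\tag{15}$$

The true mean is longer. Hölder's inequality gives $(\mathbb E|\theta_k|)^2\ge(\mathbb E\theta_k^2)^3/\mathbb E\theta_k^4\ge\frac1{3(b+1)}\ge\frac1{4b}$, so

$$\mathbb E\|\theta\|\ge\frac1{\sqrt d}\sum_k\mathbb E|\theta_k|\ge\frac{a\sqrt d}8.\tag{16}$$

Under $\mathcal D_\theta$, the objective is $F(w)=\frac\mu2\|w\|^2-\frac L{2\sqrt d}\langle w,\theta\rangle$. Let $\tau=La/32$, and let $t_*$ minimize $\frac\mu2t^2-\tau t$ over $t$ between zero and the radius of $\mathcal W$. Since $\tau\le L/2$, we have $t_*=\min\{D,\tau/\mu\}$.

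The output $\widehat w$ is a function of $T$, so $\mathbb E\langle\widehat w,\theta\rangle=\mathbb E\langle\widehat w,\mathbb E[\theta\mid T]\rangle$. The Cauchy–Schwarz inequality and (15) give

$$\mathbb EF(\widehat w)\ge\frac\mu2\|\widehat w\|_{L^2}^2-\tau\|\widehat w\|_{L^2}\ge\frac\mu2t_*^2-\tau t_*.$$

Evaluating $F$ at the point $t_*\theta/\|\theta\|\in\mathcal W$ and using (16) gives

$$\mathbb EF(w^*)\le\frac\mu2t_*^2-2\tau t_*.$$

So the excess risk, averaged over $\theta$, is at least

$$\tau t_*=\min\Big\{\frac{LDa}{32},\ \frac{L^2a^2}{1024\,\mu}\Big\}.$$

Some $\theta$ attains at least this average. Taking $\mathcal D=\mathcal D_\theta$ and using $a\ge\alpha/5$ proves (7). $\square$

### D.2 Proof of Corollary 3.2

Lemma B.1 and Theorem 3.1 give (7) with $\alpha$ replaced by

$$\alpha_0:=\frac1{\sqrt{nN}}+\min\Big\{1,\frac{\sqrt d}{\Lambda\epsilon_0n\sqrt N}\Big\}\le2.$$

For $\mu=0$ this is (8). If $L\ge\mu D$, then $\min\{LD\alpha_0,L^2\alpha_0^2/\mu\}\ge LD\alpha_0^2/2$, which gives the second term of (9). The same minimum is at least $\min\{LD/\sqrt{nN},\,L^2/(\mu nN)\}$, which equals the first term of (9) when $L\le\mu D\sqrt{nN}$. $\square$
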